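\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,parskip}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\vx}[1]{\mathsf{#1}}
\newcommand{\sinit}{\sigma_{\mathrm{in}}}
\newcommand{\shalt}{\sigma_{\mathrm{halt}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Convergence of Resource Allocation with Population Dynamics is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a model of Epperlein and Mare\v{c}ek, a central authority broadcasts the exponentially smoothed cost and volatility of each resource, and a Markov chain draws the population of agents from a finite family. We show that no algorithm decides whether the allocation converges in distribution from every initial signal. This holds for two resources with affine costs, smoothing parameters $1/4$ and $1/2$, a fixed set of policies, a fixed number of populations, and any transition matrix with positive entries. The only input is the number of agents of each policy in each population. Among the instances that do converge, no computable function of the number of agents bounds the time this takes.
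\end{abstract}

\section{Introduction}

An authority that informs the public about a shared resource changes the demand for it, and hence the information it will publish next. Before adopting a means of information provision, it would like to know whether this loop settles, how soon, and at what social cost. In a road network, the concern is that drivers who respond to the same travel times may move between routes forever.

Epperlein and Mare\v{c}ek \cite{EM} proposed to broadcast two numbers per route, a smoothed cost and a smoothed volatility, to a population whose attitude to risk follows a Markov chain. Their main theorem asserts convergence in distribution when the costs have small Lipschitz constants and the volatility has the longer memory. They ask for bounds on the rate of convergence, which would justify simulations, and for conditions under which the limit is socially optimal.

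We show that in the generality of their model these questions have no effective answer. Our running example is Pigou's network, with one route of linear cost and one of constant cost. The first route is cheaper under every load, so sending everybody there is both the equilibrium and the social optimum. We fix the smoothing parameters at $1/4$ and $1/2$. From an input to a universal machine, we then compute a finite family of populations, which may be drawn independently and uniformly at each step. If the machine halts, the traffic reaches the optimum almost surely from every initial signal. If it does not, then from an open set of initial signals the traffic oscillates forever, at more than $2.5$ times the optimal average cost. In both cases, the oscillation from that set lasts at least as long as the computation.

The costs can be scaled to be arbitrarily flat, so the theorem of \cite{EM} does not hold for arbitrary initial signals (Remark~\ref{rem:scale}). The main point, however, is that no decidable hypothesis can take the place of the Lipschitz condition and cover all convergent instances.

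Section~\ref{sec:model} recalls the model, and Section~\ref{sec:queue} introduces the machines we simulate. Section~\ref{sec:main} proves the main result, and Section~\ref{sec:ill} illustrates it. Related work and open questions follow in Sections~\ref{sec:related} and~\ref{sec:concl}. Appendix~\ref{app} constructs the reference points used in the proof.

\section{The Model}\label{sec:model}

We use the model and notation of \cite{EM}, with time $t=0,1,2,\dotsc$.

\subsection{Resources}
At each step, each of $N$ agents picks one of $M$ resources. If $n_t^m$ agents pick resource $m$, each pays $c_m(n_t^m)$. The \emph{congestion profile} is $n_t=(n_t^1,\dotsc,n_t^M)$, and the \emph{social cost} is $\sum_m (n_t^m/N)\,c_m(n_t^m)$.

\subsection{Central Authority and Signalling Scheme}
The signal $s_t=(u_t^1,v_t^1,\dotsc,u_t^M,v_t^M)$ starts at some $s_0\in\reals_+^{2M}$ and evolves by
\begin{equation}\label{eq:uv}
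\begin{split}
u_{t+1}^m&=q_1u_t^m+(1-q_1)\,c_m(n_t^m),\\
v_{t+1}^m&=q_2v_t^m+(1-q_2)\,\lvert c_m(n_t^m)-u_t^m\rvert,
\end{split}
\end{equation}
where $0<q_1<q_2<1$.

\subsection{Agents and their Policies}
An agent with policy $\omega\in[0,1]$ picks a resource minimising $\omega u_t^m+(1-\omega)v_t^m$. Ties may be broken by any measurable rule that depends on the policy and the signal. A \emph{population} specifies how many of the $N$ agents follow each policy in a finite set $\Omega$.

\subsubsection{Population Dynamics}
The population $\mu_t$ is a Markov chain on a given family $\{\eta_1,\dotsc,\eta_K\}$. We assume that its transition matrix $P$ has positive entries. This covers independent uniform sampling, and also the Wasserstein and substitution chains of \cite{EM} on the given family.

\section{Queue Automata}\label{sec:queue}

Our automata read one letter and append two at each step. Such an automaton has an alphabet $\Gamma=\{1,\dotsc,C\}$, a finite set of states $S$ containing $\sinit\neq\shalt$, and a map $\tau:S\times\Gamma\to S\times\Gamma\times\Gamma$. On a non-empty input $w=w_1\dotsm w_\ell$, its run is
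\[
\sigma_1=\sinit,\qquad(\sigma_{i+1},\,w_{\ell+2i-1},\,w_{\ell+2i})=\tau(\sigma_i,w_i),\qquad i\ge1.
\]
The \emph{halting time} $h(w)$ is the least $k$ with $\sigma_{k+1}=\shalt$, or $\infty$ if there is none. The following is a variant of the classical universality of queue machines \cite{Post,Minsky}.

\begin{theorem}\label{thm:queue}
There is an automaton for which $\{w:h(w)<\infty\}$ is undecidable.
\end{theorem}

\begin{proof}
Write a configuration of a universal Turing machine as a word $b_1\dotsm b_n$ of cells, with the state attached to the scanned cell. All other cells are blank. The next content of cell $i$ is a function of $(b_{i-1},b_i,b_{i+1})$.

The queue holds this word followed by an end mark. In one pass, remembering the previous letter, the automaton replaces the word by the pairs $(b_0,b_1)\dotsm(b_n,b_{n+1})$. In a second pass of the same kind, it sees the triples centred at $i=0,\dotsc,n+1$ and writes the updated cells. It halts on reading a cell that carries the machine's halting state.

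Reading the end mark produces two letters, and reading any other letter produces one. Pad each single letter with a filler. On reading a filler, keep the state and append two fillers.
\end{proof}

We fix this automaton from now on.

\section{The Main Result}\label{sec:main}

Consider the network
\begin{equation}\label{eq:net}
M=2,\qquad c_1(n)=35\,n/N,\qquad c_2(n)=127,\qquad q_1=\tfrac14,\qquad q_2=\tfrac12 .
\end{equation}
Call $x=35n^1/N\in[0,35]$ the \emph{load}. The social cost is $(x^2+127(35-x))/35$, and its minimum is $35$, at $x=35$.

The idea is that the smoothed cost pushes old digits away twice as fast as the volatility does. Comparing the two therefore matches the letters appended at step $i$ of a run with those read near step $2i$, as a queue requires. The random populations guess a halting run, and the signal checks the guess.

\begin{theorem}\label{thm:main}
For the network \eqref{eq:net}, there are a finite set $\Omega\subset(0,1)$ of rational policies, an integer $K$, a non-empty open subset $\mathcal O$ of $\reals^4_+$, and an algorithm with the following property. Given a word $w$, it computes $N$ and populations $\eta_1,\dotsc,\eta_K$ of $N$ agents, each using at most four policies from $\Omega$, such that for every positive $P$, every $\mu_0$, and every tie-breaking rule:
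\begin{itemize}
\item[(a)] If $s_0\in\mathcal O$, then on every sample path and for all $0\le k<h(w)$,
\[
\lvert n^1_{3k}/N-1/5\rvert<2\cdot10^{-4},\qquad n^1_{3k+1}=N,\qquad n^1_{3k+2}=0 .
\]
\item[(b)] If $h(w)<\infty$, then for every $s_0\in\reals^4_+$ there is a random time $T$ with a geometrically decaying tail such that $n_t=(N,0)$ for all $t\ge T$. Moreover, $s_t\to s^\star=(35,0,127,0)$ almost surely.
\end{itemize}
\end{theorem}

\begin{proof}\ \\
\underline{Step 1:} We reduce the model to the plane and define three kinds of population. The pair $z=(u,v)=(u^1,v^1)$ evolves by
\[
f_x(u,v)=\Bigl(\frac{u+3x}{4},\ \frac{v+\lvert x-u\rvert}{2}\Bigr),
\]
and $(u^2,v^2)$ evolves by $f_{127}$. In the norm $\norm{(u,v)}=\max\{2\lvert u\rvert,\lvert v\rvert\}$,
\begin{equation}\label{eq:contr}
\norm{f_x(z)-f_{x'}(z')}\le\tfrac34\norm{z-z'}+\tfrac32\lvert x-x'\rvert .
\end{equation}
The compact set $\Sigma=[0,35]^2\times\{(127,0)\}$ is invariant. By \eqref{eq:contr}, every trajectory approaches it at a geometric rate, whatever the loads. We work on $\Sigma$ unless we say otherwise.

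On $\Sigma$, policy $\omega$ strictly prefers resource 1 exactly when
\[
r:=\frac{v}{127-u}<\frac{\omega}{1-\omega}.
\]
The load produced by a population is thus a non-increasing step function of $r$. Conversely, take such a function that falls from $35$ to $0$, with rational values and jumps at positive rationals. It is realised by giving policy $\theta/(1+\theta)$ to $N\Delta/35$ agents for each jump of size $\Delta$ at $\theta$, provided these numbers are integers. At a jump, the load is one of the two adjacent values.

Put
\[
\delta=10^{-4},\qquad\theta_0=\frac1{10}+\delta,\qquad\theta_1=\frac15+\frac{\delta}{1200},\qquad\varphi=\frac{60}{\delta}\Bigl(r-\frac15\Bigr),
\]
so that $r=\theta_1$ corresponds to $\varphi=1/20$. We use the following populations.
\begin{itemize}
\item The \emph{reset} $Z$ gives load $35$ for $r<0.15$, load $7-21\delta$ for $0.15<r<0.201$, and load $0$ for $r>0.201$.
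\item A \emph{gate} $G(I,d)$ has an open interval $I\subset(0,3)$, its \emph{window}, and a number $d\in(-21,42)$. It agrees with $Z$ except for $0.15<r<0.201$. There it gives $7+42\delta$, $7+d\delta$, or $7-21\delta$, according as $\varphi$ is to the left of $I$, in $I$, or to the right of $I$.
\item The \emph{exit} $E_x$, for $x=14,15,\dotsc,35$, gives load $35$ for $r<\theta_0$, load $x$ for $\theta_0<r<\theta_1$, load $7-21\delta$ for $\theta_1<r<0.2005$, and load $0$ for $r>0.2005$.
\end{itemize}
Each has at most four jumps. The family will consist of $Z$, the exits, and the gates listed in Step 3.

\underline{Step 2:} We study the dynamics near the cycle
\begin{equation}\label{eq:cycle}
(7,24)\xrightarrow{\ f_7\ }(7,12)\xrightarrow{\ f_{35}\ }(28,20)\xrightarrow{\ f_0\ }(7,24),
\end{equation}
on which $r$ takes the values $1/5$, $1/10$, and $20/99>0.202$. Introduce coordinates $p=(X,Y)$ and a box $Q$ by
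\[
z=\bigl(7+\delta X,\ 24+\delta(2Y-\tfrac67X)\bigr),\qquad Q=[-1,2]\times[-\tfrac14,\tfrac{15}7].
\]
In these coordinates,
\[
\varphi=\frac{Y-\frac{23}{70}X}{1-\delta X/120},
\]
which on $Q$ differs from its numerator by less than $\delta$. For $p=(X,Y)$ and $p'=(X',Y')$ in $Q$,
\begin{equation}\label{eq:diff}
\varphi(p')-\varphi(p)=\frac{(Y'-Y)-\kappa_p(X'-X)}{1-\delta X'/120},\qquad
\kappa_p=\frac{23}{70}-\frac{\delta\varphi(p)}{120}\in\Bigl(0.32,\frac13\Bigr).
\end{equation}

Suppose that $p\in Q$ and the load is $7+d\delta$, for a \emph{digit} $d\in[-21,42]$. Since $\norm{z-(7,24)}\le6\delta$, the next point is within $68\delta$ of $(7,12)$, by \eqref{eq:contr}. There $r<1/10+0.6\delta$, so every population gives load $35$. The following point is within $51\delta$ of $(28,20)$. There $r>0.2019$, so every population gives load $0$.

We call these three steps a \emph{round}. With $\xi=(X+3d)/4$, the round ends at
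\[
u=7+\frac{\delta\xi}{16},\qquad v=24+\frac\delta4\Bigl(Y-\frac37X+\frac{\lvert d-X\rvert}{2}-\frac\xi2\Bigr).
\]
In the coordinates $(X,Y)$, this is the map
\begin{equation}\label{eq:round}
R_d(X,Y)=\Bigl(\frac{X+3d}{64},\ \frac{Y-\frac57d+\max\{d-X,0\}}{8}\Bigr).
\end{equation}
The function $d\mapsto-\frac57d+\max\{d-X,0\}$ is convex. It equals $15$ at $d=-21$, lies in $[10,13]$ at $d=42$, and is at least $-10/7$. Hence $R_d(Q)\subset Q$.

Call $p\in Q$ \emph{idle} if $\varphi(p)>0.55$. The digits $-21$ and $42$ both lead to $Y\ge39/32$, and $39/32-23/35>0.56$. Thus
\begin{equation}\label{eq:idle}
\text{a round with digit $-21$ or $42$ ends at an idle point.}
\end{equation}
The corner $\bar p=(-1,15/7)$ of $Q$ is fixed by $R_{-21}$. When \eqref{eq:diff} is based at $\bar p$, both terms of its numerator are non-positive. So for $p\in Q$ and $\varepsilon>0$,
\begin{equation}\label{eq:corner}
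\varphi(p)\ge\varphi(\bar p)-\tfrac32\varepsilon\quad\Longrightarrow\quad\norm{p-\bar p}_\infty\le5\varepsilon .
\end{equation}
Finally, on $Q$ we have $R_d(p)=Ap+dg$ if $d<-1$, and $R_d(p)=A'p+dg'$ if $d>2$, where
\begin{equation}\label{eq:branches}
\begin{aligned}
A(X,Y)&=\bigl(\tfrac{X}{64},\tfrac Y8\bigr),& g&=\bigl(\tfrac3{64},-\tfrac5{56}\bigr),\\
A'(X,Y)&=\bigl(\tfrac{X}{64},\tfrac{Y-X}8\bigr),& g'&=\bigl(\tfrac3{64},\tfrac1{28}\bigr).
\end{aligned}
\end{equation}
The absolute value in \eqref{eq:uv} thus lets us subtract one coordinate from the other.

\underline{Step 3:} We now choose the gates. Let $H=100C$ and $\Lambda=8^L$, where $L\ge4$ is large enough for Lemma~\ref{lem:ref} below and for $\Lambda\ge10H$. Form a directed graph on $S\cup\{\vx{start},\vx{sub},\vx{read},\vx{end}\}$ with the following labelled edges.
\[
\begin{array}{lll}
\text{name}&\text{edge}&\text{label }(a,b)\\ \hline
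\text{marker}&\vx{start}\to\shalt&(0,\ 10C)\\
\text{guess}&\sigma'\to\sigma&(\Lambda^{-\ell}(\Lambda\gamma'+\gamma''),\ \gamma)\\
\text{input}&\sinit\to\vx{sub}&(H+\sum_{i\le\ell}w_i\Lambda^{-i},\ H)\\
\text{subtraction}&\vx{sub}\to\vx{read}&(0,0)\\
\text{loop}&\vx{read}\to\vx{read}&(0,0)\\
\text{test}&\vx{read}\to\vx{end}&(0,0)
\end{array}
\]
There is one guess edge for each $(\sigma,\gamma)\in S\times\Gamma$, where $\tau(\sigma,\gamma)=(\sigma',\gamma',\gamma'')$. Only the labels depend on $w$, and they lie in $[0,2H]^2$. Each edge will take $L$ rounds, along the points supplied by the next lemma, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:ref}
For all large $L$, one can assign a rational point of $Q$ to each vertex, and rational digits $d_1,\dotsc,d_L$ to each edge, with the following properties. On an edge, let $p_0$ be the point of its tail and $p_i=R_{d_i}(p_{i-1})$. Call the vertices, and the points $p_1,\dotsc,p_{L-1}$ of all edges, the \emph{nodes}.
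\begin{itemize}
\item[(i)] On each edge, $p_L$ is the point of its head. The point of $\vx{start}$ is $\bar p$.
\item[(ii)] The first digit of the subtraction edge lies in $(6,8)$. All other digits lie in $(-2,-1)$.
\item[(iii)] The values of $\varphi$ at the nodes other than $\vx{start}$ are distinct and lie in $(1/10,1/2)$.
\item[(iv)] The point $p$ of $\vx{end}$ satisfies $\varphi(R_0(p))<1/20$.
\end{itemize}
\end{lemma}

The vectors $Ag$ and $g$ are independent. On an edge labelled $(a,b)$, solve $e_1Ag+e_2g=(a,b)$, and add $\varepsilon e_1$ to $d_{L-1}$ and $\varepsilon e_2$ to $d_L$. Here $\varepsilon>0$ is chosen below, small enough to preserve (ii).

When the modified digits are applied along a walk, write the current point as the current node plus $\varepsilon(U,V)$. We call $(U,V)$ the \emph{register}. By \eqref{eq:branches}, an edge acts on it by
\begin{equation}\label{eq:reg}
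(U,V)\mapsto\begin{cases}\bigl(U/\Lambda^2,\ (V-U)/\Lambda\bigr)&\text{on the subtraction edge,}\\
\bigl(U/\Lambda^2+a,\ V/\Lambda+b\bigr)&\text{otherwise.}\end{cases}
\end{equation}
In the maximum norm, $A$ and $A'$ have norm at most $1/4$, and the labels are bounded. Hence a register that starts with norm at most $5$ stays, at every node, below a constant $B$ independent of $w$, $\varepsilon$, and the walk.

Choose a rational $\rho\in(0,1/20)$ so that the intervals $[\varphi(p)-\rho,\varphi(p)+\rho]$, for the nodes $p\ne\bar p$, are disjoint and lie in $(1/10,1/2)$. Then choose a rational $\varepsilon\in(0,\rho)$, independent of $w$, so small that:
\begin{itemize}
\item the modified digits satisfy (ii);
\item moving a node by at most $\varepsilon B$ changes $\varphi$ by less than $\rho/2$ and preserves (iv).
\end{itemize}
The window of a node $p\neq\bar p$ is $(\varphi(p)-\rho,\varphi(p)+\rho)$. The window of $\bar p$ is $(\varphi(\bar p)-\varepsilon,\varphi(\bar p)+\varepsilon)$.

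For each edge and each $i=1,\dotsc,L$, include the gate with the window of $p_{i-1}$ and the modified digit $d_i$. There are two exceptions, both on the test edge. Its first gate has only the lower half-window $(\varphi(p_0)-\rho,\varphi(p_0))$, and its second has only the upper half-window $(\varphi(p_1),\varphi(p_1)+\rho)$. Include also a \emph{final gate}, with the window of $\vx{end}$ and digit $0$.

The number of populations and the positions of their jumps do not depend on $w$, so neither do $K$ and $\Omega$. The jump sizes are rationals computable from $w$. All numbers of agents are integers for $N=N_0\Lambda^\ell$, with a suitable constant $N_0$. This defines the algorithm.

\underline{Step 4:} We prove (a). Start at an idle point. We claim that, until $\vx{end}$ is reached, each round begins in one of two situations:
\begin{itemize}
\item the point is idle; or
\item the digits since the last idle point are those of a walk from $\vx{start}$, possibly stopping inside an edge, whose initial register has maximum norm at most $5$.
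\end{itemize}
In both situations $\varphi>1/10$, so $Z$ and the exits give the digit $-21$. A gate gives $-21$, $42$, or its own digit, and the last is possible only if $\varphi$ is in the closure of its window. By \eqref{eq:idle}, only this last case needs attention. At an idle point, the window must be that of $\bar p$, and a walk begins with a register bounded by \eqref{eq:corner}. During a walk, the window must belong to the current node, and the walk continues. The claim follows by induction.

Consider a walk that arrives at the test edge after $k$ guess edges and $j$ loops. Number the guess edges backwards, so that the last one is number 1. Edge $i$ corresponds to a transition $\tau(\sigma_i,\gamma_i)=(\sigma_{i+1},\gamma_i',\gamma_i'')$, with $\sigma_1=\sinit$ and $\sigma_{k+1}=\shalt$. Put
\[
y_1\dotsm y_{\ell+2k}=w_1\dotsm w_\ell\,\gamma_1'\gamma_1''\dotsm\gamma_k'\gamma_k''.
\]
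Call the walk \emph{honest} if $\gamma_i=y_i$ for all $i\le k$. By induction on $i$, an honest walk follows the run on $w$, so $h(w)\le k$. Conversely, a halting run gives an honest walk.

If the initial register is $(U_0,V_0)$, then by \eqref{eq:reg} the register at $\vx{sub}$ is
\begin{equation}\label{eq:UV}
\begin{split}
U&=H+\sum_{i\le\ell+2k}y_i\Lambda^{-i}+U_0\Lambda^{-2k-4},\\
V&=H+\sum_{i\le k}\gamma_i\Lambda^{-i}+10C\Lambda^{-k-1}+V_0\Lambda^{-k-2}.
\end{split}
\end{equation}
Thus $\lvert U-H\rvert<1$. Collecting powers of $\Lambda$ gives $V-U=\sum_{i\ge1}D_i\Lambda^{-i}$, with $\lvert D_i\rvert\le10C$ and $D_{k+1}\ge9C$. If $i$ is the first index with $D_i\ne0$, then
\begin{equation}\label{eq:lead}
\bigl\lvert\Lambda^i(V-U)-D_i\bigr\rvert\le\frac{10C}{\Lambda-1}<0.02 .
\end{equation}
After the subtraction and the $j$ loops, the first entry of the register is positive, and the second entry divided by the first is
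\[
\zeta=\Lambda^{j+1}(V-U)/U .
\]
One more round multiplies this quotient by $8$. By \eqref{eq:diff}, passing the first gate of the test edge requires $\zeta\le1/3$, and passing the second requires $\zeta\ge1/25$. Both are passed without ties if $1/24\le\zeta\le0.32$.

If the walk is honest, then $i=k+1$. With $j=k$ loops, \eqref{eq:lead} gives $0.08<\zeta<0.11$, and both gates are passed.

If the walk is not honest, then $i\le k$ and $1\le\lvert D_i\rvert\le C-1$. By \eqref{eq:lead}, $V-U$ has the sign of $D_i$, and
\[
\frac1{2H}\le\frac{\Lambda^i\lvert V-U\rvert}{U}\le\frac1{99}.
\]
If $D_i<0$ or $j+1\le i$, then $\zeta\le1/99$, and the second gate is not passed. Otherwise $\zeta\ge\Lambda/(2H)\ge5$, and the first gate is not passed.

Hence only honest walks reach $\vx{end}$, and they take more than $h(w)$ rounds. This proves the conclusion of (a) for idle initial points in $\Sigma$.

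To obtain an open set, take the idle point $(-1/3,5/7)$ in the interior of $Q$. Its signal is
\[
s^\circ=(7-\delta/3,\ 24+12\delta/7,\ 127,\ 0).
\]
For $s_0$ near $s^\circ$, the pair $z$ still evolves by the maps $f_x$, but the agents respond to $(v^1-v^2)/(u^2-u^1)$ in place of $r$. We have
\[
\lvert u^2_t-127\rvert=4^{-t}\lvert u^2_0-127\rvert,\qquad v_t^2\le2^{-t}\bigl(v_0^2+2\lvert u_0^2-127\rvert\bigr).
\]
So there is a neighbourhood $\mathcal O$ of $s^\circ$, independent of $w$, from which $z$ starts idle and the agents see $\varphi$ with an error of at most $2^{-t}\varepsilon/2$.

The margins in Steps 2 and 3, and the factor $3/2$ in \eqref{eq:corner}, absorb this error everywhere except at the two half-windows. These are met at times at least $3L(k+j+3)$ and $3L(k+j+3)+3$, respectively. At each of them, the error amounts to changing $D_{k+2}$ by at most $1$. Since $\lvert D_{k+2}\rvert+1\le C+6\le10C$, the estimate \eqref{eq:lead} still holds, and the same gate stops a dishonest walk. This proves (a).

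\underline{Step 5:} We prove (b), so let $h(w)<\infty$. Let $\mathcal T$ be the set of signals with $\norm{(u^1,v^1)-(35,0)}<1$ and $\norm{(u^2,v^2)-(127,0)}<1$. All our policies have $\omega/(1-\omega)>1/10$, so in $\mathcal T$ every agent strictly prefers resource 1. By \eqref{eq:contr}, a trajectory in $\mathcal T$ stays there and tends to $s^\star$.

Call a signal \emph{steerable} if some finite sequence of populations takes it into $\mathcal T$ without any agent meeting a tie. The steerable signals form an open set. Call a point of $\Sigma$ \emph{free} if $\theta_0<r<\theta_1$. The following loads can be produced without ties:
\begin{itemize}
\item $35$ if $r<\theta_1$, and $0$ if $r\ge0.201$, by $E_{35}$;
\item any integer $x$ from $14$ to $35$ at a free point, by $E_x$;
\item $7-21\delta$ if $0.15<r<0.201$, by $Z$.
\end{itemize}
We show in five stages that all of $\Sigma$ is steerable. Primes denote values after one step.

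\emph{(1) Free points.} If $u<19$, put $\beta=127-u\in(108,127]$ and apply an integer load in $[u+14,u+15]$. Then $10.5\le u'-u\le11.25$, and
\[
\theta_0\beta<\tfrac12\theta_0\beta+7<v'<\tfrac12\theta_1\beta+7.5<\theta_1(\beta-11.25).
\]
So the new point is free, and after at most two such steps $u\ge19$. If $r<\theta_1$ and $\alpha=35-u\le16$, then load $35$ gives $\alpha'=\alpha/4$ and
\[
v'<\tfrac12\theta_1(92+\alpha)+\tfrac12\alpha\le\theta_1(92+\alpha/4),
\]
so $r'<\theta_1$. We can therefore repeat load $35$ until the signal is in $\mathcal T$.

\emph{(2) The point $\bar p$.} Apply the gates of an honest walk with $j=k$ loops, followed by those of the test edge and the final gate. Use $Z$ in the second and third step of each round. By Step 4 and Lemma~\ref{lem:ref}(iv), no tie occurs, and we end at a point of $Q$ with $\varphi<1/20$. This point is free.

\emph{(3) Points within $200\delta$ of $(7,12)$.} Apply $Z$ repeatedly. Within $200\delta$ of a point of the cycle \eqref{eq:cycle}, $r$ differs from its value at that point by less than $0.0003$. Also $\frac34\cdot200\delta+\frac32\cdot21\delta<200\delta$. By \eqref{eq:contr}, the trajectory therefore stays within $200\delta$ of the cycle, and its loads are $35,0,7-21\delta$ periodically, without ties. Every third point then tends to $\bar p$, which has a steerable neighbourhood by (2).

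\emph{(4) Points with $r\ge\theta_1$.} Apply load $0$ when $r\ge0.201$, and load $7-21\delta$ when $\theta_1\le r<0.201$. This cannot go on forever, since loads in $[0,7]$ give $\limsup u\le7$ and $\limsup v\le7$. Consider the step that first gives $r'<\theta_1$.

If its load is $0$, then $2v'=v+u\ge0.201\cdot127$. Hence $r'\ge0.1005$, and the new point is free. If its load is $x=7-21\delta$, then $v>(127-u)/5$ gives
\[
v'-\frac{127-u'}{10}>\frac{\lvert x-u\rvert}2+\frac{3(x-u)}{40}\ge\frac{17}{40}\lvert x-u\rvert .
\]
Either the new point is free, or $r'\le\theta_0$ and the left-hand side is at most $127\delta$. In the latter case $\lvert x-u\rvert<300\delta$, so $\lvert u'-7\rvert<96\delta$ and $\lvert v'-12\rvert<137\delta$. Then (3) applies.

\emph{(5) Points with $r\le\theta_0$.} Apply load $35$ until the signal is in $\mathcal T$ or $r>\theta_0$. In the latter case (1) or (4) applies.

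By compactness, there are $T_0$ and a neighbourhood of $\Sigma$ in which every signal can be steered into $\mathcal T$ within $T_0$ steps. By Step 1, $s_t$ lies in this neighbourhood from a deterministic time on. Given the past, the next $T_0$ populations begin with the required sequence with probability at least $(\min_{i,j}P_{ij})^{T_0}$. The time of entry into $\mathcal T$ thus has a geometrically decaying tail.
\end{proof}

\begin{corollary}\label{cor}
Fix the network \eqref{eq:net}, $\Omega$ and $K$ as in Theorem~\ref{thm:main}, a positive $P$, and a tie-breaking rule. Given $\eta_1,\dotsc,\eta_K$, each of the following is undecidable:
\begin{itemize}
\item[(i)] whether $n_t$ converges in distribution from every initial signal;
\item[(ii)] whether $n_t$ converges in distribution from the fixed signal $s^\circ$;
\item[(iii)] whether $(s_t,\mu_t)$ has an invariant distribution that attracts every initial distribution;
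\item[(iv)] whether the time average of the social cost from $s^\circ$ tends almost surely to the optimum $35$, even given that its lower limit otherwise exceeds $88$.
\end{itemize}
Moreover, for every computable function $J$ there is an instance that converges to $(N,0)$ almost surely from every initial signal, but from $s^\circ$ has $n^1_{3k+2}=0$ on every sample path for all $k\le J(N)$.
\end{corollary}

\begin{proof}
If $h(w)<\infty$, all four properties hold by (b). If $h(w)=\infty$, then (i) and (ii) fail by (a). So does (iii), because $s^\star$ is absorbing while the signal from $s^\circ$ stays near the cycle \eqref{eq:cycle}. The average social cost over each round is then within $0.01$ of $(103+35+127)/3$, and so exceeds $88$. Now apply Theorem~\ref{thm:queue}.

If the last assertion failed for some $J$, then $h(w)\le J(N)$ for every halting $w$. Since $N$ is computable from $w$, halting would be decidable.
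\end{proof}

\begin{remark}\label{rem:scale}
Multiplying the costs and $s_0$ by $\lambda>0$ multiplies every $s_t$ by $\lambda$ and changes no agent's preferences. Theorem~\ref{thm:main} therefore holds, after rescaling, with arbitrarily small Lipschitz constants. Hence \cite[Thm.~3]{EM} is false for general initial signals. The gap is inequality (9) there, which treats the integer-valued congestion profile as a Lipschitz function of the signal.
\end{remark}

\begin{remark}
Part (a) concerns initial signals in $\mathcal O$, and not $s_0=0$. Such signals do arise from truthful reporting. The point $(-1/3,5/7)$ is fixed by $R_{-7}$, so \eqref{eq:uv} yields a signal in $\mathcal O$ after sufficiently many repetitions of the loads $7-7\delta,35,0$.
\end{remark}

\section{An Illustration}\label{sec:ill}

The oscillation alone needs only five agents. Give four of them the policy $3/23$ and one the policy $201/1201$. From the signal $(7,24,127,0)$ they follow the cycle \eqref{eq:cycle}, with $n^1_t=1,5,0,1,5,0,\dotsc$. The construction hides a computation in small changes to the first of these three loads.

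To see how a guess is checked, take a toy automaton with $C=2$, so that $H=200$, and
\[
\tau(\sinit,1)=(\sigma,2,1),\qquad\tau(\sigma,2)=(\sigma,2,2),\qquad\tau(\sigma,1)=(\shalt,1,1).
\]
On input $w=1$, it reads $1,2,1$ and halts. The graph also admits the false guess that it reads $1,1$ and halts. With a zero initial register, the coefficients of $\Lambda^0,\Lambda^{-1},\dotsc$ in \eqref{eq:UV} are
\[
\begin{array}{ll|rrrrrrrr}
\text{honest}&U&200&1&2&1&2&2&1&1\\
&V&200&1&2&1&20\\ \hline
\text{false}&U&200&1&2&1&1&1\\
&V&200&1&1&20
\end{array}
\]
For the honest guess, the first difference is at the marker, and three loops give $\zeta\approx18/200$. For the false guess, it comes earlier and has size $1$. Then $\lvert\zeta\rvert$ is about $1/200$ after one loop and about $\Lambda/200$ after two, so it jumps over the range $[1/25,1/3]$.

\section{Related Work}\label{sec:related}

The model of \cite{EM} extends those of Mare\v{c}ek, Shorten, and Yu \cite{MSY15,MSY16}, who observed limit cycles under scalar signals and proposed richer signals as a remedy. The closest negative result we know of in this line is due to Fioravanti et al.\ \cite{FMSSW}. They show that a controller with a pole on the unit circle can destroy unique ergodicity, and they give positive results for stable controllers and randomising agents. In Theorem~\ref{thm:main}, the signalling scheme is a strict contraction for every load, and yet the existence of an attractive invariant distribution is undecidable. More recently, Shafiei, Shorten, and Mare\v{c}ek \cite{SSM} showed that the sampling laws for which a system of continuous maps has such a distribution can form a set that is not open, closed, convex, or connected. Our dichotomy is the same for all positive laws, and depends on the discontinuity of best responses.

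For a fixed population, the closed loop is a piecewise contraction. In several classes of such maps, almost every map is asymptotically periodic \cite{NPR,GP}. Exceptional maps can be more complicated: Kruglikov and Rypdal \cite{KR} found one with positive entropy. The mechanism behind their example, that the quotient of two contracting coordinates can expand, is the one used by our loop edge.

Simulating machines in the digits of real coordinates goes back to Moore \cite{Moore} and Koiran, Cosnard, and Garzon \cite{KCG}. Blondel et al.\ \cite{BBKPT} proved that global convergence of piecewise affine maps of the plane is undecidable. Guessing two words and comparing them as numbers is an idea of Paterson \cite{Paterson}. Related undecidability results are known for iterated function systems \cite{Dube} and for automata with several discount factors \cite{BH}. Convergence or stability is also undecidable for constrained random walks \cite{Gamarnik}, asynchronous best-response dynamics \cite{EFSW}, and replicator dynamics \cite{AFP}.

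Those reductions design the maps, the walk, or the game to fit the machine. Here the game and the update \eqref{eq:uv} are fixed in advance. A population can only choose a monotone step function of one ratio, and the populations arrive in an arbitrary order. The finite control must therefore be stored in the same two numbers as the queue, and a population that arrives out of turn must not be able to fake a halting run.

\section{Conclusions and Future Work}

For two resources with affine costs and $(q_1,q_2)=(1/4,1/2)$, with the family of populations as the input, we have shown that:
\begin{itemize}
\item convergence in distribution is undecidable, for every positive transition matrix;
\item long-run social optimality from a fixed initial signal is undecidable, even with a gap of a factor of $2.5$;
\item the convergence time of convergent instances has no computable bound in terms of $N$, so no simulation horizon computed from $N$ suffices for all of them.
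\end{itemize}

Effective criteria must therefore restrict the model, and our proof leaves three natural restrictions open. First, it uses $q_1=q_2^2$, and says nothing about multiplicatively independent parameters, such as the values $0.45$ and $0.5$ simulated in \cite{EM}. Second, it uses a specially chosen family of populations, whereas those simulations use all populations on $\Omega$. Third, it needs exact signals and exact best responses. With rounding or with noisy agents, one may ask how the convergence time grows as the precision increases.

\appendix
\section{The Reference Points}\label{app}

We prove Lemma~\ref{lem:ref}. We first obtain everything except the distinctness in (iii), and then perturb the digits. All digits lie in $[-21,42]$, so all points stay in $Q$.

\subsection{Connecting the Vertices}

Let $d^*=-7/5$. The map $R_{d^*}$ is an affine contraction on $Q$, with fixed point $p^*=(-1/15,1/7)$. It sends $\{p\in Q:Y\ge0\}$ into
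\[
[-13/160,\,-11/320]\times[1/8,\,11/28],
\]
where $0.13<\varphi<0.43$. From \eqref{eq:round},
\[
R_7(p^*)=\bigl(\tfrac{157}{480},\tfrac{29}{105}\bigr),\qquad R_0(p^*)=\bigl(-\tfrac1{960},\tfrac{11}{420}\bigr).
\]
The first of these points has $0.16<\varphi<0.17$, and the second has $\varphi<0.03$.

Give each edge a provisional sequence of $L$ rounds:
\begin{itemize}
\item the marker edge starts at $\bar p$ and uses $d^*,\dotsc,d^*$;
\item the subtraction edge starts at $p^*$ and uses $7,d^*,\dotsc,d^*$;
\item every other edge starts at $p^*$ and uses $d^*,\dotsc,d^*$.
\end{itemize}
All points of these sequences, except $\bar p$, have $0.13<\varphi<0.43$. Their last points tend to $p^*$ as $L\to\infty$.

Moving the initial point of a sequence moves each later point by no more, in the maximum norm. Adding $(e_1,e_2)$ to the last two digits moves $p_{L-1}$ by $e_1g$ and $p_L$ by $e_1Ag+e_2g$, and the latter map is invertible.

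Now let $L$ be large. Assign $\bar p$ to $\vx{start}$, and to the other vertices assign rational points sufficiently close to $p^*$, with distinct values of $\varphi$. Start each edge at the point of its tail. A small rational change of its last two digits makes it end at the point of its head. This gives (i), (ii), (iv), and the range in (iii).

\subsection{Separating the Nodes}

Fix an edge and an index $1\le j\le L-2$. Let $\tilde g=g'$ if $d_j$ is the first digit of the subtraction edge, and $\tilde g=g$ otherwise. Solve $A^2\tilde g+e_1Ag+e_2g=0$, and add $\lambda(1,e_1,e_2)$ to $(d_j,d_{j+1},d_{j+2})$, for a small rational $\lambda\ne0$. This moves $p_j$ by $\lambda\tilde g$ and $p_{j+1}$ by $-\lambda e_2A^{-1}g$, and moves no other node.

The vectors $g$, $g'$, and $A^{-1}g$ have slopes $-40/21$, $16/21$, and $-5/21$. In particular $\tilde g$ is not parallel to $A^{-1}g$, so $e_2\ne0$. None of the three slopes lies in $(0.32,1/3)$. By \eqref{eq:diff}, the value of $\varphi$ therefore changes at both $p_j$ and $p_{j+1}$.

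Suppose two nodes have the same value of $\varphi$. At least one of them is interior to an edge. If they are not consecutive interior nodes of one edge, any move that displaces one leaves the other fixed. If they are $p_i$ and $p_{i+1}$, take $j=i-1$ when $i\ge2$, and $j=2$ when $i=1$, which is allowed since $L\ge4$. In each case exactly one of the two nodes moves.

For small $\lambda$, this removes the coincidence, creates no new one, and preserves all strict inequalities. Finitely many such moves give (iii). \qed

\end{document}
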